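\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CM}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{When nearest neighbors fail on Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly which Gaussian measures on a Hilbert space make the
$k$-nearest neighbor classifier consistent for every labeling: the
covariance must have boundedly many eigenvalues in each interval $(t,2t]$.
The same condition characterizes the validity of Lebesgue's density
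theorem and, in $L^p$ for $1<p<\infty$, of the differentiation theorem and
the Hardy--Littlewood maximal inequality. For Brownian motion in the $L^2$
or uniform norm, and for any Gaussian measure on a Banach space with a
polynomial small ball function, we exhibit a noiseless labeling on which
nearest neighbor voting errs almost half the time, however $k$ is chosen.
Net-based sample compression learns the same labeling with vanishing error.
\end{abstract}

\section{Introduction}

The $k$-nearest neighbor ($k$-NN) rule labels a query by a vote among the
$k$ closest sample points. In $\R^d$, its error tends to the Bayes error
for every distribution, provided that $k\to\infty$ and $k/n\to0$
\cite{Stone}. Since the rule needs nothing but a distance, it is also
applied to curves, signals and other infinite-dimensional data.

Sample compression is a second way to use a distance. Gottlieb,
Kontorovich and Nisnevitch \cite{GKN} proposed keeping only a net of the
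sample, and bounded its size and error in terms of the doubling dimension.
This approach turned out not to need finite dimension: a net-based rule is
Bayes-consistent in every separable metric space \cite{KSW,HKSW}. The
$k$-NN rule is not \cite{CG}.

The standard witness for this separation is a Gaussian measure built by
Preiss \cite{Preiss} to violate Lebesgue's density theorem. Its spectrum
is tailored to that purpose, while the known positive results require a
rapidly decaying spectrum \cite{PT,Tiser}. The common models of functional
data, beginning with Brownian motion, lie in between. One would like to
know whether compression is needed for such data or only for pathological
examples, and where the boundary lies.

\paragraph{Main results.}
Call a Gaussian measure on a Hilbert space {\em lacunary} if its
covariance eigenvalues satisfy
\[
 \sup_{t>0}\ \#\{i: t<\lambda_i\le 2t\}<\infty .
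\]
For lacunary measures we prove the Hardy--Littlewood maximal inequality,
and hence almost everywhere differentiation, in $L^p$ for all $p>1$
(Theorem~\ref{thm:max}). For every other Gaussian measure on a Hilbert
space, even the density theorem fails (Theorem~\ref{thm:nec}). We deduce
that $k$-NN is consistent for all labelings if and only if the measure is
lacunary (Theorem~\ref{thm:knn}).

We then turn to arbitrary norms. If the centered ball of radius $r$ has
measure $\exp(-\Theta(r^{-\alpha}))$, there is a set of arbitrarily small
measure that has density one at almost every point
(Theorem~\ref{thm:banach}). This covers Wiener measure on $C[0,1]$. It
follows that a class of probability nearly $1/2$ can be missed by $k$-NN
for all $k\in\{1,\dots,n\}$ at once (Theorem~\ref{thm:all}). Neither
cross-validation, nor a local choice of $k$, nor distance weighting can
repair this.

\paragraph{Related work.}
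Ti\v{s}er \cite{Tiser} proved almost everywhere differentiation in $L^p$,
$p>1$, when $\lambda_{i+1}\le i^{-s}\lambda_i$ for some $s>5/2$. Under
geometric decay, $\lambda_{i+1}\le q\lambda_i$ with $q<1$, Preiss and
Ti\v{s}er \cite{PT} obtained convergence in measure. Preiss, Riss and
Ti\v{s}er \cite{PRT} strengthened the counterexample of \cite{Preiss} so
that the failure is uniform over the space. These counterexamples exploit
long runs of equal or nearly equal eigenvalues, an idea that
Section~\ref{sec:nec} follows. To our knowledge, no necessary and
sufficient condition was known, and the almost everywhere density theorem
was unresolved both for $\lambda_i=2^{-i}$ and for Wiener measure.

The link between differentiation and consistency is due to Devroye
\cite{Dev} and, in metric spaces, to C\'erou and Guyader \cite{CG}. For
conditions on the metric space rather than on the measure, see
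\cite{CKP}; for recent work on regression, see \cite{GPWW}. Comparing ball
averages to a semigroup is the method behind dimension-free maximal
inequalities in $\R^d$ \cite{Bou}. The bound (\ref{eq:EL}) below is
essentially that of \cite{DFMS}.

\paragraph{Hubs.}
One mechanism underlies all of our results. Draw a query, and then draw a
point from a small ball around it. In directions of large variance, this
neighbor copies the query. In directions of small variance, it is a fresh
sample. Either way it looks typical. In the intermediate directions it is
a compromise between the two, and so has smaller variance than a typical
point. When there are many such directions, almost all neighbors come from
one exponentially rare set. In data analysis this effect is known as
{\em hubness} \cite{RNI}.

\paragraph{Paper outline.}
Section~\ref{sec:diff} proves the maximal inequality, its converse, and
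the result for arbitrary norms. Section~\ref{sec:learn} derives the
consequences for classification. An interpolation step is deferred to the
Appendix.

\subsection{Preliminaries}

\paragraph{Balls.}
Throughout, $\X$ is an infinite-dimensional separable Banach space and
$\mu$ is a centered Gaussian measure with support $\X$. (One can always
pass to the support.) Let $\mu_{x,r}$ be $\mu$ conditioned on the closed
ball $B(x,r)$, and put
\[
 A_rf(x)=\int f\,d\mu_{x,r},\qquad A^*f=\sup_{r>0}A_r|f|,\qquad
 L_r(x)=-\log\mu(B(x,r)).
\]
The {\em small ball function} is $\varphi(r)=L_r(0)$. Gaussian measures
are log-concave, so $L_r(x)$ is finite and jointly convex in $(x,r)$. In
particular it is continuous in $r$, and distance ties have probability
zero. The letters $c,C$ denote positive constants that may depend on $\mu$
and change from line to line.

\paragraph{Log-concave distributions.}
We use two known facts.
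\begin{itemize}
\item[(F1)] A log-concave density $h$ on $\R$ with mean $\bar w$ and
variance $\sigma^2$ satisfies $\sup h\le1/\sigma$ and
$h(\bar w)\ge1/(8\sigma)$ \cite{LV}.
\item[(F2)] Suppose a distribution on $\R^N$ has a log-concave density
with respect to the standard Gaussian. Then every $1$-Lipschitz function
has variance at most $1$, and exceeds its mean by $s$ or more with
probability at most $e^{-s^2/2}$. (The distribution is a $1$-Lipschitz
image of the Gaussian \cite{Caf}.)
\end{itemize}

\paragraph{Gaussian measures.}
Let $(\CM,|\cdot|)$ be the Cameron--Martin space of $\mu$. Each
$h\in\CM$ has an associated measurable linear functional
$\hat h\sim N(0,|h|^2)$. For an orthonormal basis $(e_i)$ of $\CM$, the
coordinates $\xi_i=\hat e_i$ are independent standard normals. The
following can be found in \cite{Bog}.
\begin{itemize}
\item[(F3)] For $h\in\CM$,
$\int f\,d\mu=\int f(y+h)\,e^{-\hat h(y)-|h|^2/2}\,d\mu(y)$.
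In particular, $L_r(h)\le\varphi(r)+|h|^2/2$.
\item[(F4)] If $f$ is measurable and $|f(x+h)-f(x)|\le|h|$ for all $x$ and
all $h\in\CM$, then $f\in L^2(\mu)$,
$\operatorname{Var}f\le\E\sum_j(\partial_{e_j}f)^2$, and
$\mu(f\ge\E f+s)\le e^{-s^2/2}$.
\item[(F5)] For closed $D$, we have
$\mu(D+\{h:|h|\le t\})\ge\Phi(\Phi^{-1}(\mu(D))+t)$, where $\Phi$ is the
standard normal distribution function.
\end{itemize}

\paragraph{Learning.}
The learner receives $n$ iid examples from a distribution on
$\X\times\{-1,1\}$ whose first marginal is $\mu$. We write $\err(g)$ for
the probability that a classifier $g$ mislabels a fresh example, and
$\err^*$ for the Bayes error. The $k$-NN classifier is $g_{n,k}$, with tied
votes resolved arbitrarily. The {\em labeling by} a set $F$ is $+1$ on $F$
and $-1$ elsewhere. It has $\err^*=0$.

\section{Differentiation of Gaussian measures}\label{sec:diff}

Until Section~\ref{sec:banach}, $\X$ is a Hilbert space and the covariance
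eigenvalues are $\lambda_1\ge\lambda_2\ge\dots>0$. We use normalized
eigencoordinates, so that the $x_i$ are independent standard normals under
$\mu$, and $\|x-y\|^2=\sum_i\lambda_i(x_i-y_i)^2$.

\begin{theorem}\label{thm:max}
If $\mu$ is lacunary and $1<p<\infty$, then $A^*$ is bounded on
$L^p(\mu)$. Consequently, for every $f\in L^p(\mu)$, we have $A_rf\to f$
almost everywhere as $r\to0$.
\end{theorem}

We first dominate ball averages by averages against Gaussian kernels of
complex width. We then compare these to an Ornstein--Uhlenbeck semigroup.
Only the second step uses lacunarity.

\paragraph{From balls to kernels.}
For $\operatorname{Re}z>0$, define
\[
 K_zf(x)=\int f(y)e^{-z\|x-y\|^2/2}d\mu(y),\qquad
 T_zf=\frac{K_zf}{K_z1},
\]
and write
\[
 b_i=z\lambda_i,\qquad a_i=\frac{b_i}{1+b_i},\qquad c_i=a_i(1-a_i).
\]
Here $K_z1(x)=\prod_i(1+b_i)^{-1/2}e^{-a_ix_i^2/2}\ne0$, so $T_zf(x)$ is
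holomorphic in $z$ for all $x\in\X$ and $f\in L^1(\mu)$. For real
$z=\beta$ we have $T_\beta f(x)=\E f(Y)$, where $Y$ has independent
coordinates $Y_i\sim N(a_ix_i,1-a_i)$.

Fix $x$ and $\beta>0$, and let $U=\beta\|Y-x\|^2/2=\sum_iU_i$. The terms
are independent, and $U_i=\frac{a_i}2(G_i-\sqrt{1-a_i}\,x_i)^2$ with $G_i$
standard normal. The sum of $U$ and an independent standard exponential
has density
\begin{equation}\label{eq:h}
 h(w)=\E\big[e^{U-w}\one_{U\le w}\big]
 =\frac{e^{-w}\,\mu\big(B(x,\sqrt{2w/\beta})\big)}{K_\beta1(x)},\qquad w>0.
\end{equation}
This density is log-concave, because $L_r(x)$ is convex and nonincreasing
in $r$. Its mean and variance are
\[
 \bar w=1+\tfrac12\sum_ia_i\big(1+(1-a_i)x_i^2\big),\qquad
 \sigma^2=1+\sum_ia_i^2\big(\tfrac12+(1-a_i)x_i^2\big).
\]
We associate to $\beta$ the radius $r_x(\beta)$ given by
\[
 r_x(\beta)^2=\frac{2\bar w}\beta
 =\frac2\beta+\sum_i\lambda_i(1-a_i)\big(1+(1-a_i)x_i^2\big).
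\]
As $\beta$ increases, $r_x(\beta)$ decreases continuously from $\infty$ to
$0$. For $r=r_x(\beta)$ and $f\ge0$, (F1) gives
\begin{equation}\label{eq:ball}
 A_rf(x)=\frac{\E[f(Y)e^{U-\bar w}\one_{U\le\bar w}]}{h(\bar w)}
 \le8\sigma\,\E\big[f(Y)e^{U-\bar w}\one_{U\le\bar w}\big].
\end{equation}
The factor $\sigma$ is unbounded. We remove it by letting $z$ leave the
real axis. Put $T^*_\theta f=\sup_{|\arg z|\le\theta}|T_zf|$.

\begin{lemma}\label{lem:dom}
For $0<\theta\le1$ and $0\le f\in L^1(\mu)$, we have
$A^*f\le C_\theta T^*_\theta f$ everywhere.
\end{lemma}
\begin{proof}
Consider the Fej\'er kernel
\[
 F(u)=\frac{\sin^2(\theta u/2)}{(\theta u/2)^2}
 =\frac1\theta\int_{-\theta}^\theta
 \Big(1-\frac{|\tau|}\theta\Big)e^{-\ii\tau u}\,d\tau .
\]
Since $\sin^2+\cos^2=1$, we have
$F(u)+F(u+\pi/\theta)\ge c_\theta/(1+u^2)$. Hence a constant multiple of
this sum dominates $e^u\one_{u\le0}$. By (\ref{eq:ball}), for
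$r=r_x(\beta)$,
\begin{align*}
 A_rf(x)&\le C_\theta\,\sigma\int_{-\theta}^\theta
 \big|\E[f(Y)e^{-\ii\tau U}]\big|\,d\tau\\
 &=C_\theta\,\sigma\int_{-\theta}^\theta
 |T_{\beta(1+\ii\tau)}f(x)|\;\big|\E e^{-\ii\tau U}\big|\,d\tau .
\end{align*}
For $|\tau|\le1$,
\[
 \big|\E e^{-\ii\tau U}\big|=\prod_i(1+\tau^2a_i^2)^{-1/4}
 \exp\Big(-\frac{\tau^2a_i^2(1-a_i)x_i^2}{2(1+\tau^2a_i^2)}\Big)
 \le e^{-\tau^2(\sigma^2-1)/4}.
\]
The integral of the last expression over $[-1,1]$ is at most $C/\sigma$.
Finally, $|\arg(1+\ii\tau)|\le\theta$ whenever $|\tau|\le\theta$.
\end{proof}

\paragraph{From kernels to a semigroup.}
Assume now that $\mu$ is lacunary. Summing geometric series gives
\begin{equation}\label{eq:lac}
 \sup_{t>0}\ \sum_i\min\big(t\lambda_i,(t\lambda_i)^{-1}\big)^{3/4}<\infty.
\end{equation}
Let $(H_\nu)$ be the orthonormal Hermite basis of $L^2(\mu)$, indexed by
finitely supported multi-indices. A {\em polynomial} is a finite sum
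$g=\sum g_\nu H_\nu$. Let $\Lambda$ be the operator that multiplies
$H_\nu$ by $\Lambda(\nu)=\sum_i\nu_i/\lambda_i$, and let
$P_t=e^{-t\Lambda}$. This is a product of Ornstein--Uhlenbeck semigroups,
and so it is a symmetric Markov semigroup. Stein's theorems for such
semigroups \cite{Stein70} state that for $1<p<\infty$,
\begin{equation}\label{eq:stein}
 \Big\|\sup_{t>0}|P_tf|\Big\|_p+
 \Big\|\Big(\int_0^\infty t|\partial_tP_tf|^2dt\Big)^{1/2}\Big\|_p
 \le C_p\|f\|_p .
\end{equation}
Put $\chi(u)=\min(u,1/u)^{1/8}$, with $\chi(0)=0$.

\begin{lemma}\label{lem:L2}
If $|\arg z|\le\pi/4$ and $s/4\le|z|\le4s$, then every polynomial $g$
satisfies
\[
 \|(T_z-P_{1/s})g\|_2\le C\,\|\chi(\Lambda/s)g\|_2 .
\]
\end{lemma}
\begin{proof}
In one variable, let $D$ be differentiation, so that
$DH_n=\sqrt nH_{n-1}$. Let $\Gamma(w)H_n=w^nH_n$, and set
$S(a,\kappa)=\Gamma(a)e^{-\kappa D^2/2}$. Then
\begin{equation}\label{eq:comm}
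 \Gamma(w)S(a,\kappa)=S(wa,\kappa),\qquad
 S(a,\kappa)\Gamma(w)=S(wa,w^2\kappa).
\end{equation}
For $a,\kappa\ge0$ with $a^2+\kappa\le1$, the generating function
$e^{tx-t^2/2}$ shows that
\[
 S(a,\kappa)g(x)=\E\,g\big(ax+\sqrt{1-a^2-\kappa}\,G\big).
\]
If $x$ is standard normal, the argument of $g$ is $N(0,1-\kappa)$. For
$\kappa<1$, its density relative to $N(0,1)$ is at most
$(1-\kappa)^{-1/2}$. Jensen's inequality therefore gives
$\|S(a,\kappa)\|_{2\to2}\le(1-\kappa)^{-1/4}$. Since $\Gamma(w)$ is
unitary when $|w|=1$, (\ref{eq:comm}) extends this to complex parameters:
\begin{equation}\label{eq:S}
 \|S(a,\kappa)\|_{2\to2}\le(1-|\kappa|)^{-1/4}
 \quad\text{if }|a|^2+|\kappa|\le1\text{ and }|\kappa|<1 .
\end{equation}
On polynomials, $T_z=\bigotimes_iS(a_i,c_i)$. For real $z$ this is the
formula above, and it extends to complex $z$ by analyticity. By
orthogonality, it suffices to treat the following two cases separately.
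Write $t_i=|b_i|$.

{\em High frequencies: $g_\nu=0$ unless $\Lambda(\nu)>s$.}
Let $\rho_i=(1+1/t_i)^{-1/8}$, and factor
\[
 S(a_i,c_i)=S(a_i/\rho_i,\,c_i/\rho_i^2)\,\Gamma(\rho_i).
\]
We have $|1+b_i|^2\ge1+\sqrt2\,t_i+t_i^2$ and
$\rho_i^{-2}\le1+1/(4t_i)$. Hence
\[
 \frac{|a_i|^2+|c_i|}{\rho_i^2}
 \le\frac{t_i^2+\frac54t_i+\frac14}{t_i^2+\sqrt2\,t_i+1}\le1,
 \qquad
 \frac{|c_i|}{\rho_i^2}\le\frac{t_i+\frac14}{t_i^2+\sqrt2\,t_i+1}\le0.6 .
\]
Also $|c_i|\le\min(t_i,1/t_i)$, so that
$|c_i|/\rho_i^2\le2\min(t_i,1/t_i)^{3/4}$. By (\ref{eq:lac}), the product
over $i$ of the bounds (\ref{eq:S}) is at most $C$. Thus
$\|T_zg\|_2\le C\|\bigotimes_i\Gamma(\rho_i)g\|_2$. The operator on the
right multiplies $H_\nu$ by
\[
 \prod_i(1+1/t_i)^{-\nu_i/8}\le(1+\Lambda(\nu)/|z|)^{-1/8}
 \le C\chi(\Lambda(\nu)/s).
\]
The multiplier $e^{-\Lambda(\nu)/s}$ of $P_{1/s}$ obeys the same bound.

{\em Low frequencies: $g_\nu=0$ unless $\Lambda(\nu)\le s$.}
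Write $T_z=\Gamma e^{-Q/2}$, where $\Gamma=\bigotimes_i\Gamma(a_i)$ and
$Q=\sum_ic_iD_i^2$. Both operators preserve the low-frequency subspace.
Since $|a_i|\le1$ and $|1-a_i|\le1/t_i$, the operator $\Gamma$ is a
contraction, and $|1-\prod_ia_i^{\nu_i}|\le4\Lambda(\nu)/s$. Let
$\delta_i$ be the $i$-th unit multi-index. By Cauchy--Schwarz,
\[
 |(Qg)_\nu|^2\le\Big(\sum_i|c_i|(\nu_i+1)\Big)
 \sum_i|c_i|(\nu_i+2)\,|g_{\nu+2\delta_i}|^2 .
\]
We have $\sum_i|c_i|\nu_i\le4\Lambda(\nu)/s$ and $\sum_i|c_i|\le C$, so the
first factor is bounded on low frequencies. Summing over $\nu$ gives
\[
 \|Qg\|_2\le C\|(\Lambda/s)^{1/2}g\|_2\le C\|g\|_2 .
\]
The exponential series now yields $\|(e^{-Q/2}-I)g\|_2\le C\|Qg\|_2$, and
hence $\|(T_z-I)g\|_2\le C\|(\Lambda/s)^{1/2}g\|_2$. The same bound holds
for $P_{1/s}-I$, and $\sqrt u\le\chi(u)$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
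By Lemma~\ref{lem:dom}, it suffices to bound $T^*_\theta$ on $L^p$ for
some $0<\theta\le\pi/8$. Polynomials are dense in $L^p$, and $T_zf(x)$ is
continuous in $f\in L^1$ for fixed $z$ and $x$. By Fatou's lemma we may
therefore assume that $f$ is a polynomial.

For $j\in\mathbb Z$, let $\Delta_j=P_{2^{-j}}-P_{2^{1-j}}$, so that
$f-\E f=\sum_j\Delta_jf$. Define the sequence-valued operators
\[
 \mathcal U_{k,z}f=\big((T_{2^jz}-P_{2^{-j}})\Delta_{j+k}f\big)_{j\in\mathbb Z},
 \qquad k\in\mathbb Z.
\]
Let $\mathcal C$ be the boundary of
$\{1/2\le|z|\le4,\ |\arg z|\le2\theta\}$. Apply Cauchy's formula on
$\mathcal C$ to $z\mapsto(T_{2^jz}-P_{2^{-j}})f(x)$, at points with
$1\le|z|\le2$ and $|\arg z|\le\theta$. Since $T_{2^jz}-P_{2^{-j}}$
annihilates constants, we obtain
\begin{equation}\label{eq:cauchy}
 T^*_\theta f\le\sup_t|P_tf|
 +C_\theta\int_{\mathcal C}\sum_k\|\mathcal U_{k,z}f\|_{\ell^2}\,|dz| .
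\end{equation}
Next, $e^{-u}-e^{-2u}\le\chi(u)$ and
$\chi(u)\chi(2^{-k}u)\le2^{-|k|/8}$. For $z\in\mathcal C$,
Lemma~\ref{lem:L2} thus gives
\begin{equation}\label{eq:Uk}
\begin{split}
 \|\mathcal U_{k,z}f\|_{L^2(\ell^2)}^2
 &\le C\sum_\nu|f_\nu|^2\sum_j
 \chi\big(2^{-j}\Lambda(\nu)\big)^2\chi\big(2^{-j-k}\Lambda(\nu)\big)^2\\
 &\le C\,2^{-|k|/8}\|f\|_2^2 .
\end{split}
\end{equation}
Together with (\ref{eq:stein}), this bounds $T^*_\theta$, and hence $A^*$,
on $L^2$. For $p>2$, use $(A^*f)^{p/2}\le A^*(|f|^{p/2})$. The case $p<2$
is proved in the Appendix. Almost everywhere convergence follows, because
it holds for the dense class of bounded continuous functions.
\end{proof}

\subsection{Necessity of lacunarity}\label{sec:nec}

The hypothesis of Theorem~\ref{thm:max} cannot be weakened. Put
$v(\beta)=\sum_ia_i^2$, where $a_i=\beta\lambda_i/(1+\beta\lambda_i)$.

\begin{theorem}\label{thm:nec}
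Suppose that $\mu$ is not lacunary, and let $\eps>0$. There are an open
set $Z$ with $\mu(Z)\le\eps$ and numbers $\beta_j\to\infty$ with
$v(\beta_j)\to\infty$ such that, for almost every $x$,
\[
 \sup\big\{\mu_{x,r}(Z^c):\ r_x(2\beta_j)\le r\le r_x(\beta_j)\big\}
 \longrightarrow0 .
\]
In particular, the density theorem fails, and $A^*$ is unbounded on
$L^p(\mu)$ for every $p<\infty$.
\end{theorem}
\begin{proof}
Choose $\beta_j$ so that $I_j=\{i:1/2<\beta_j\lambda_i\le1\}$ has at least
$j$ elements. Then $v(\beta_j)\ge j/9$, and $\beta_j\to\infty$ because
$\sum\lambda_i<\infty$. Fix $j$, write $I=I_j$ and $m=|I|$, and define
\[
 Z_j=\Big\{y:\sum_{i\in I}y_i^2<0.9m\Big\},\qquad
 O_j=\Big\{x:\max_{l\in I}\sum_{i\in I,\,i\le l}(x_i^2-1)\le\frac m{50}\Big\}.
\]
Chernoff bounds give $\mu(Z_j)\le e^{-cm}$ and $\mu(O_j^c)\le me^{-cm}$.

Let $x\in O_j$ and $\beta\in[\beta_j,2\beta_j]$. For $i\in I$ we have
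$c_i\ge2/9$. Since $a_i^2\le1$ is nonincreasing in $i$, summation by parts
gives
\[
 \E\sum_{i\in I}Y_i^2=m-\sum_{i\in I}c_i+\sum_{i\in I}a_i^2(x_i^2-1)
 \le m-\frac{2m}9+\frac m{50}\le0.8m .
\]
Applying (F2) to the Euclidean norm of $(Y_i)_{i\in I}$ shows that
$\P(Y\notin Z_j)\le e^{-cm}$.

It remains to pass from $Y$ to the ball, at a cost depending only on $m$.
Let $h'$ and $\sigma'\ge1$ be defined like $h$ and $\sigma$, using only
the coordinates outside $I$. By (\ref{eq:h}) and (F1),
\[
 \E\big[e^{U-\bar w}\one_{U\le\bar w}\,\big|\,(Y_i)_{i\in I}\big]
 =h'\Big(\bar w-\sum_{i\in I}U_i\Big)\le\frac1{\sigma'} .
\]
Moreover, $(\sigma/\sigma')^2\le1+\sum_{i\in I}(\frac12+x_i^2)\le4m$.
Hence (\ref{eq:ball}) gives
\[
 \mu_{x,r_x(\beta)}(Z_j^c)\le16\sqrt m\,e^{-cm}.
\]
Take $Z=\bigcup_{j\ge j_0}Z_j$ with $j_0$ large. By Borel--Cantelli,
almost every $x$ lies in $O_j$ for all large $j$.
\end{proof}

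\subsection{Arbitrary norms}\label{sec:banach}

We now let $\X$ be any separable Banach space, and assume that for some
$\alpha>0$,
\begin{equation}\label{eq:small}
 c\,r^{-\alpha}\le\varphi(r)\le C\,r^{-\alpha}\qquad(0<r\le1).
\end{equation}
This holds for Brownian motion and fractional Brownian motion on $[0,1]$,
in the uniform norm and in the $L^p$ norms. It also holds in Hilbert space
whenever $\lambda_i=\Theta(i^{-s})$ with $s>1$; see \cite{LS}.

\begin{theorem}\label{thm:banach}
Assume (\ref{eq:small}). For every $\eps>0$ there is a Borel set $Z$ with
$\mu(Z)\le\eps$ such that $\lim_{r\to0}\mu_{x,r}(Z)=1$ for almost every
$x$.
\end{theorem}

There is no longer a formula for the law of a neighbor. Instead, we show
that a ball constrains many directions, and that it has too much measure
to constrain all of them tightly. The remaining ones play the role of the
intermediate directions.

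We use a theorem of Li and Linde \cite{LL}. If $\varphi(r)=O(r^{-\alpha})$,
then for every $N\ge2$ there is an orthonormal basis $(e_i)$ of $\CM$ such
that, for $X\sim\mu$,
\begin{equation}\label{eq:LL}
 \E\Big\|X-\sum_{i\le N}\xi_i(X)e_i\Big\|\le CN^{-1/\alpha}\log N .
\end{equation}
(For Brownian motion, piecewise linear interpolation achieves this.)

\begin{lemma}\label{lem:hub}
For every small $r$ there are Borel sets $Z_r,O_r$ such that $\mu(Z_r)$,
$\mu(O_r^c)$ and $\sup_{x\in O_r}\mu_{x,r}(Z_r^c)$ are all at most
$\exp(-cr^{-\alpha/2})$.
\end{lemma}
\begin{proof}
Let $N=\lceil r^{-3\alpha/2}\rceil$, and take the basis from
(\ref{eq:LL}). Write $\xi=(\xi_1,\dots,\xi_N)$ and
$W=X-\sum_{i\le N}\xi_i(X)e_i$. Then $W$ is independent of $\xi(X)$. For
small $r$, the event $\Omega=\{\|W\|\le r/5\}$ has probability at least
$1/2$.

Let $m_i(x)$ and $V_{ij}(x)$, for all $i,j\ge1$, be the means and
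covariances of the coordinates $\xi_i$ under $\mu_{x,r}$, and put $J=I-V$.
Since balls are convex, (F2) applies to the joint law of any finitely many
orthonormal coordinates under $\mu_{x,r}$. Hence $0\preceq J\preceq I$.
By (F3), $\mu_{x+h,r}$ is obtained by reweighting $\mu_{x,r}$ by
$e^{-\hat h}$ and then translating by $h$. Differentiating in $h$ gives
\begin{equation}\label{eq:deriv}
 \partial_{e_i}L_r=m_i,\qquad \partial_{e_j}m_i=J_{ij}.
\end{equation}

{\em Step 1: typical balls are not too light.}
Let $d(x)=\inf\{|h|:\|x-h\|\le r/2\}$. By (F3),
$L_r(x)\le\varphi(r/2)+d(x)^2/2$. By (F5) and the inequality
$\Phi^{-1}(e^{-t})\ge-\sqrt{2t}$, the variable $d(X)$ is stochastically
dominated by $(G+\sqrt{2\varphi(r/2)})_+$, with $G$ standard normal. Thus
\begin{equation}\label{eq:EL}
 \E L_r(X)\le2\varphi(r/2)+\tfrac12\le Cr^{-\alpha}.
\end{equation}

{\em Step 2: many directions are constrained.}
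Gaussian integration by parts, (\ref{eq:deriv}) and the convexity of $L_r$
give
\[
 \E\Big[\sum_{i\le N}J_{ii}(X)\,\Big|\,W\Big]
 =\E\Big[\sum_{i\le N}\xi_i(X)m_i(X)\,\Big|\,W\Big]
 \ge\E[L_r(X)\mid W]-L_r(W).
\]
On $\Omega$ we have $L_r(W)\le\varphi(4r/5)$. The difference of two
independent samples is distributed as $\sqrt2X$, so
$\E e^{-L_r(X)}=e^{-\varphi(r/\sqrt2)}$. By Jensen's inequality,
$\E[L_r(X)\mid\Omega]\ge\varphi(r/\sqrt2)-\log2$.

By (\ref{eq:small}), there is $M>1$ with $\varphi(Mr)\le\varphi(r)/2$ for
all small $r$. Comparing slopes of the convex function $\varphi$, we get
\[
 \varphi(r/\sqrt2)-\varphi(4r/5)
 \ge\frac{4/5-1/\sqrt2}{M-1}\big(\varphi(r)-\varphi(Mr)\big)\ge cr^{-\alpha}.
\]
Since $J_{ii}\ge0$ also off $\Omega$, it follows that for small $r$,
\begin{equation}\label{eq:trace}
 \E\sum_{i\le N}J_{ii}(X)\ge cr^{-\alpha}.
\end{equation}

{\em Step 3: many directions are constrained only partly.}
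For $n\ge N$, let $V_n$ be the leading $n\times n$ block of $V(x)$. The
relative entropy of $\mu_{x,r}$ with respect to $\mu$ is $L_r(x)$. Passing
to $n$ coordinates does not increase it, and Gaussians maximize entropy
for a given covariance. Therefore
\[
 \operatorname{tr}(V_n-I-\log V_n)\le2L_r(x).
\]
For $K>e$ and $0<u\le1$,
\[
 1-u\le Ku(1-u)+\frac{u-1-\log u}{\log K-1}.
\]
Indeed, both terms on the right are nonnegative; the first suffices when
$u\ge1/K$, and the second when $u<1/K$. Apply this inequality to the
matrix $V_n$, sum the first $N$ diagonal entries, and let $n\to\infty$:
\[
 \sum_{i\le N}J_{ii}\le
 K\sum_{i\le N}\Big(J_{ii}-\sum_{j\ge1}J_{ij}^2\Big)+\frac{2L_r(x)}{\log K-1}.
\]
Take expectations and let $K$ be a large constant. By (\ref{eq:EL}) and
(\ref{eq:trace}),
\[
 \Delta:=\E\sum_{i\le N}\Big(J_{ii}(X)-\sum_{j\ge1}J_{ij}(X)^2\Big)
 \ge cr^{-\alpha}.
\]

{\em Step 4: neighbors have atypically small coordinates.}
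Each $m_i$ is odd, and it is $1$-Lipschitz along $\CM$. By (F4) and
(\ref{eq:deriv}), $\E m_i^2\le\E\sum_jJ_{ij}^2$. If $Y\sim\mu_{X,r}$ given
$X$, then
\[
 \E|\xi(Y)|^2=\sum_{i\le N}\E\big[1-J_{ii}+m_i^2\big]\le N-\Delta .
\]
Put $s=\Delta/(8\sqrt N)\ge cr^{-\alpha/4}$ and
$f(x)=\int|\xi|\,d\mu_{x,r}$. Then $\E f(X)\le\sqrt N-4s$. The reweighting
formula and (F2) give
\[
 |\partial_hf(x)|\le|h|+\big|\operatorname{Cov}_{\mu_{x,r}}(|\xi|,\hat h)\big|
 \le2|h|.
\]
Define
\[
 O_r=\{f\le\sqrt N-3s\},\qquad Z_r=\{|\xi|<\sqrt N-2s\}.
\]
By (F4), $\mu(O_r^c)\le e^{-s^2/8}$. By (F2),
$\mu_{x,r}(Z_r^c)\le e^{-s^2/2}$ for $x\in O_r$. Finally,
$\int|\xi|\,d\mu\ge\sqrt N-1$, so (F2) gives $\mu(Z_r)\le e^{-s^2/2}$ once
$s\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:banach}]
Let $r_j=j^{-1/(4\alpha)}$. At radius $r_j$, the bound of
Lemma~\ref{lem:hub} is $\exp(-cj^{1/8})$, which is summable. Take
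$Z=\bigcup_{j\ge j_0}Z_{r_j}$ with $j_0$ large. Then $\mu(Z)\le\eps$, and
by Borel--Cantelli, $\mu_{x,r_j}(Z^c)\to0$ almost everywhere.

For $r_{j+1}\le r\le r_j$, we have
\[
 \mu_{x,r}(Z^c)\le e^{L_{r_{j+1}}(x)-L_{r_j}(x)}\,\mu_{x,r_j}(Z^c).
\]
By convexity in $r$, the exponent is at most $CL_{r_j/2}(x)/j$ for large
$j$. By monotonicity, this is at most $C\sum_{l\ge j}L_{r_l/2}(x)/l^2$.
The last series has finite expectation by (\ref{eq:EL}), so its tails tend
to zero almost everywhere.
\end{proof}

\section{Learning}\label{sec:learn}

We now translate these results into statements about classifiers. Fix a
query $x$ and $1\le k<n$, and let $R$ be the distance from $x$ to its
$(k+1)$-st nearest sample point. We use three elementary facts.
\begin{itemize}
\item[(a)] Given $R$, the $k$ nearest examples, in random order, are iid
from the data distribution conditioned on $B(x,R)$.
\item[(b)] The mass $\pi=\mu(B(x,R))$ is the $(k+1)$-st of $n$ uniform
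order statistics. Hence $\E\pi=(k+1)/(n+1)$ and $\E\pi^{-1}=n/k$.
\item[(c)] If $k/n\to0$, then $R\to0$ almost surely.
\end{itemize}

\begin{theorem}\label{thm:knn}
Let $\X$ be a Hilbert space.
\begin{enumerate}
\item[(i)] Suppose $\mu$ is lacunary, $k_n\to\infty$ and $k_n/n\to0$. Then
$\E\err(g_{n,k_n})\to\err^*$ for every distribution with marginal $\mu$.
If also $k_n/\log n\to\infty$, then $\err(g_{n,k_n})\to\err^*$ almost
surely.
\item[(ii)] Suppose $\mu$ is not lacunary, and let $\eps>0$. There is a
labeling by an open set such that, for every nondecreasing sequence
$1\le k_n\le n$ with $k_n/n\to0$,
\[
 \limsup_{n\to\infty}\E\err(g_{n,k_n})\ge1-\eps .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) This is the usual deduction \cite{Dev,CG}. Let $\eta(x)$ be the
conditional mean of the label, and let $\eta_n(x)$ be the mean label of
the $k_n$ nearest examples. By (a) and Hoeffding's inequality,
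\[
 \P\big(|\eta_n(x)-A_R\eta(x)|>t\big)\le2e^{-k_nt^2/2}.
\]
By (c) and Theorem~\ref{thm:max}, $\eta_n(x)\to\eta(x)$ in probability for
almost every $x$. The convergence is almost sure if
$k_n/\log n\to\infty$. The excess error is at most
$\int|\eta_n-\eta|\,d\mu$, so Fubini's theorem and dominated convergence
finish the proof.

(ii) Label by the set $Z$ of Theorem~\ref{thm:nec}. The bad radii there
depend on the query, and we must find sample sizes at which they occur for
most queries together. By (\ref{eq:h}),
\[
 \log\mu\big(B(x,r_x(\beta))\big)=1+\log h(\bar w)-\Psi_x(\beta),
\]
where
\[
 \Psi_x(\beta)=\tfrac12\sum_i\big(\log(1+b_i)-a_i+a_i^2x_i^2\big)\ge0 .
\]
Let $X\sim\mu$ and $\psi(\beta)=\E\Psi_X(\beta)$. Then
$\operatorname{Var}\Psi_X(\beta)\le v(\beta)/2$, and
\[
 \beta\psi'(\beta)=\tfrac12\sum_i\big(a_i^2+2a_i^2(1-a_i)\big)\ge v(\beta)/2 .
\]
Also $-\log(8\sigma)\le\log h(\bar w)\le0$, and
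$\E\sigma^2\le1+2v(\beta)$.

Write $v_j=v(\beta_j)$. The function $v$ is increasing and
$v(2\beta_j)\le4v_j$. Hence $\psi(2\beta_j)-\psi(\beta_j)\ge v_j/3$, while
at both $\beta_j$ and $2\beta_j$ the logarithm of the ball's mass equals
$-\psi+o(v_j)$ in probability. Put
$q_j=\exp(-(\psi(\beta_j)+\psi(2\beta_j))/2)$. Then $q_j\to0$, and with
probability tending to $1$,
\[
 \mu\big(B(X,r_X(2\beta_j))\big)<q_je^{-v_j/7},\qquad
 \mu\big(B(X,r_X(\beta_j))\big)>q_je^{v_j/7}.
\]

Let $n_j$ be the least $n$ with $(k_n+1)/(n+1)\le q_j$. Then
$n_j\to\infty$. Since $k_n$ is nondecreasing, this ratio is at least
$q_j/2$ at $n=n_j$. At this sample size, (b) gives $\E\pi\le q_j$ and
$\E\pi^{-1}\le4/q_j$. By Markov's inequality,
$r_X(2\beta_j)\le R\le r_X(\beta_j)$ with probability tending to $1$. By
Theorem~\ref{thm:nec} and (a), the expected fraction of neighbors outside
$Z$ tends to zero. So the rule predicts $+1$ with probability tending to
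$1$, whereas the true label is $-1$ with probability at least $1-\eps$.
\end{proof}

Part (ii) leaves room for a data-driven choice of $k$. Under
(\ref{eq:small}), no such choice helps. A {\em monotone vote} predicts the
sign of $\sum_{i\le n}w_iy_{(i)}$, where $y_{(i)}$ is the label of the
$i$-th nearest example, $w_1\ge\dots\ge w_n\ge0$ and $w_1>0$. The weights
may be arbitrary measurable functions of the query and the labeled sample.
This includes $k$-NN with any rule for choosing $k$. It also includes
kernel rules with a nonincreasing kernel and any bandwidth that gives some
example positive weight.

\begin{theorem}\label{thm:all}
Assume (\ref{eq:small}), and let $0<\eps<1/2$. There is a compact set $F$
with $\mu(F)\ge1/2-\eps$ such that, for every $x\in F$,
\[
 \P\big(\text{for some $k\le n$, at least half of the $k$ nearest
 neighbors of $x$ lie in $F$}\big)\to0 .
\]
Hence, under the labeling by $F$, every sequence $g_n$ of monotone votes
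satisfies $\liminf_n\E\err(g_n)\ge1/2-\eps$.
\end{theorem}
\begin{proof}
Take $Z$ from Theorem~\ref{thm:banach}, with $\mu(Z)\le\eps/3$. Fix an
orthonormal basis of $\CM$, and let $D_i=\{\xi_i>t\}$, where $t$ is chosen
so that $\mu(D_i)=p:=1/2-\eps/3$. The functions $\one_{D_i}-p$ are bounded
and orthogonal, so they tend to zero weakly in $L^2(\mu)$. For fixed $x$
and $r_0>0$, the densities of $\mu_{x,r}$ with $r\ge r_0$ form a
relatively compact subset of $L^2(\mu)$. Thus $\mu_{x,r}(D_i)\to p$ as
$i\to\infty$, uniformly in $r\ge r_0$. Small radii are handled by
Theorem~\ref{thm:banach}, and so for almost every $x$,
\[
 \limsup_{i\to\infty}\ \sup_{r>0}\mu_{x,r}(D_i\setminus Z)\le p .
\]
Fix $i$ so that the supremum is at most $1/2-\eps/4$ outside a set of
measure $\eps/4$. Remove this set from $D_i\setminus Z$, along with the
null set where Theorem~\ref{thm:banach} fails. What remains has measure
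greater than $1/2-\eps$, and so it contains a compact $F$ with
$\mu(F)\ge1/2-\eps$. Every $x\in F$ satisfies
\[
 \sup_{r>0}\mu_{x,r}(F)\le1/2-\eps/4,\qquad \lim_{r\to0}\mu_{x,r}(F)=0 .
\]

Fix $x\in F$, and let $p_{n,k}$ be the probability that at least half of
its $k$ nearest neighbors lie in $F$. By (a) and Hoeffding's inequality,
$p_{n,k}\le e^{-\eps^2k/8}$. This holds for $k=n$ as well, since
$\mu(F)\le p$. For fixed $k$, (a) and (c) give
$p_{n,k}\le2\E\mu_{x,R}(F)\to0$. By dominated convergence,
$\sum_{k\le n}p_{n,k}\to0$, which is the first claim.

When all the partial sums $\sum_{i\le k}y_{(i)}$ are negative, summation
by parts shows that every monotone vote is negative. Integrating over
$x\in F$ gives the second claim.
\end{proof}

Sample compression escapes this obstruction. The OptiNet rule builds a net
of the sample, as in \cite{GKN}. It labels each net point by a majority
vote in its Voronoi cell, selects the scale by a compression bound, and
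predicts by the nearest net point. Hanneke, Kontorovich, Sabato and Weiss
\cite{HKSW} proved that its error tends to $\err^*$ almost surely, for
every distribution on every separable metric space.

\begin{corollary}\label{cor:bm}
Let the instances be Brownian paths on $[0,1]$, compared in the uniform
norm or in the $L^2$ norm. For every $\eps>0$ there is a noiseless labeling
on which the error of OptiNet tends to zero almost surely, while every
sequence of monotone votes has asymptotic expected error at least
$1/2-\eps$.
\end{corollary}

\noindent{\bf Remark.}
Corollary~\ref{cor:bm} strengthens the separation in \cite{KSW} in two
ways. It concerns Wiener measure rather than a measure constructed for the
purpose, and it rules out all choices of $k$ and of weights together. The
constant $1/2$ is optimal, since $k=n$ attains it. The labeling is
necessarily irregular: $k$-NN is consistent whenever $\eta$ is continuous
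\cite{CG}. We have not settled the endpoint $p=1$ of
Theorem~\ref{thm:max}, and outside Hilbert space we have only a sufficient
condition for failure.

\appendix

\section{The maximal inequality below $p=2$}

We complete the proof of Theorem~\ref{thm:max} using the bootstrap of
Nagel, Stein and Wainger \cite{NSW}. Call $q\in(1,2]$ {\em good} if
$T^*_\theta$ is bounded on $L^q$ for some $\theta>0$. We have shown that
$2$ is good. Given a good $q$, define $p_0$ by $1/p_0=(1+1/q)/2$. We show
that every $p\in(p_0,2)$ is good. Iterating then reaches every $p>1$.

First, $T_\beta$ is bounded on $L^1$, uniformly in $\beta>0$. Indeed, if
$x\sim\mu$, then the coordinates of $Y$ are independent $N(0,1-c_i)$. The
density of $Y$ relative to $\mu$ is thus at most $\prod_i(1-c_i)^{-1/2}$,
which is bounded by (\ref{eq:lac}).

Consider the map $\mathcal T_z(g_j)_j=(T_{2^jz}g_j)_j$. For real $z>0$, it
is uniformly bounded on $L^1(\ell^1)$. It is also uniformly bounded on
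$L^q(\ell^\infty)$, since $T_\beta$ is positive and $q$ is good. By
interpolation, it is uniformly bounded on $L^{p_0}(\ell^2)$. For
$|\arg z|\le\pi/4$, Lemma~\ref{lem:L2} shows that $\mathcal T_z$ is
uniformly bounded on $L^2(\ell^2)$. It is also analytic in $z$, by the
density of polynomials.

Fix $p_1\in(p_0,p)$. Apply Stein's interpolation theorem \cite{Stein56},
in its $\ell^2$-valued form and in the variable $\log z$, between the rays
$\arg z=0$ and $\arg z=\pm\pi/4$. On the rays $\arg z=\pm t\pi/4$ this
gives a uniform bound on $L^{p(t)}(\ell^2)$, where
$1/p(t)=(1-t)/p_0+t/2$, and hence for all exponents between $p(t)$ and
$2$. So for some $0<\theta\le\pi/8$, the operators $\mathcal T_z$ with
$|\arg z|\le2\theta$ are uniformly bounded on $L^{p_1}(\ell^2)$.

The map $(g_j)_j\mapsto(P_{2^{-j}}g_j)_j$ is bounded on $L^1(\ell^1)$,
$L^q(\ell^\infty)$ and $L^2(\ell^2)$, and therefore also on
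$L^{p_1}(\ell^2)$. By Cauchy--Schwarz,
\[
 \sum_j|\Delta_jf|^2\le\log2\int_0^\infty t|\partial_tP_tf|^2\,dt .
\]
With (\ref{eq:stein}), these bounds give
$\|\mathcal U_{k,z}f\|_{L^{p_1}(\ell^2)}\le C\|f\|_{p_1}$, uniformly in $k$
and in $z\in\mathcal C$. Interpolating with (\ref{eq:Uk}) yields
\[
 \|\mathcal U_{k,z}f\|_{L^p(\ell^2)}\le C\,2^{-\delta|k|}\|f\|_p
\]
for some $\delta>0$. Summing over $k$ in (\ref{eq:cauchy}) shows that $p$
is good.

\end{document}
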